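\documentclass[a4paper,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HL}{\mathcal{M}}
\newcommand{\Rk}{\mathcal{R}_k}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Momentum resets in $\ell_1$-composite optimization]
{The cost of resetting the momentum at sign changes in $\ell_1$-composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an inertial method is applied to a convex objective with $\ell_1$-regularization, it is tempting to erase the momentum of every component that vanishes or changes sign, as proposed by Scagliotti and Colli Franzone. We determine how much acceleration survives when this rule is added to the accelerated forward-backward method. For condition number $\kappa$ and constant momentum coefficient $1-\delta$, the worst-case error decays on the time scale $\delta\kappa+\min\{\kappa,e^{\Theta(1/\sqrt\delta)}\}$. Hence Nesterov's tuning gains only a constant factor over the method without momentum, while the best constant coefficient gains a factor of order exactly $\log^2\kappa$. On general convex problems, FISTA with this rule has no worst-case rate at all: after any prescribed number of iterations, the error can still be a fixed fraction of $L|x^0-x^*|^2$.
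\end{abstract}

\maketitle

\section*{Introduction}
We consider the minimization of a function $f:\R^n\to\R$ of the form
\begin{equation}\label{eq:f}
f(x)=g(x)+\gamma|x|_1,
\end{equation}
where $\gamma>0$ and $g$ is convex with $L$-Lipschitz gradient. If $x^*$ is a minimizer, the forward-backward method ISTA has error $O(L|x^0-x^*|^2/k)$ after $k$ iterations, and its inertial version FISTA has error $O(L|x^0-x^*|^2/k^2)$ (see \cite{BT}). If $g$ is $\mu$-strongly convex and $\kappa=L/\mu$, ISTA reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. Nesterov's momentum coefficient $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ replaces $\kappa$ with $\sqrt\kappa$ (see \cite[Chapter~10]{B17}).

The kinks of $f$ lie on the coordinate hyperplanes, and several methods intervene when the iterates meet one of them. The quasi-Newton method of \cite{AG} projects each step onto an orthant. Bareilles and Iutzeler \cite{BI} skip the whole inertial step when a new hyperplane is reached. They prove an $O(1/k)$ rate under an error bound and, under a further qualification condition, an $O(1/k^2)$ rate whose constant depends on the number of skipped steps. Scagliotti and Colli Franzone \cite[Section~3]{SCF} proposed a finer rule, in which \emph{only the components that vanish or change sign lose their momentum}. Their reason is that the corresponding partial derivatives jump, so that the stored information becomes unreliable. Their method competes with restarted FISTA in experiments, but its guarantee is the non-accelerated one, $O(\kappa\log(1/\varepsilon))$. We know of no better uniform bound for a method with such componentwise resets, and of no lower bound specific to them.

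In this paper we ask how much acceleration is compatible with this rule. In \cite[Algorithm~2]{SCF} the rule is combined with a heavy-ball update and a global restart. However, the heavy-ball method with constant parameters fails to accelerate even on smooth objectives \cite{GTD}, where its best asymptotic gain over gradient descent is a factor of four \cite{H26}. In order to isolate the effect of the rule, we therefore attach it to the accelerated forward-backward method, which is optimal without it. All our results concern this scheme, stated as Algorithm~\ref{alg}.

Let the momentum coefficient be $1-\delta$, and for $A>0$ set
\begin{equation}\label{eq:tau}
\tau_A:=\delta\kappa+\min\big\{\kappa,\,e^{A/\sqrt\delta}\big\},
\end{equation}
with $\tau_A=\kappa$ if $\delta=0$. We prove that, for large $k$ and $\kappa$, the worst-case relative error $\Rk$ after $k$ iterations satisfies
\[
c\,e^{-Ck/\tau_{A'}}\le \Rk\le C\,e^{-ck/\tau_A},
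\]
where $A,A',c,C$ are absolute constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Without resets the same upper bound holds with $1/\delta$ in place of $e^{A/\sqrt\delta}$, and this is the source of the factor $\sqrt\kappa$. With resets, Nesterov's tuning needs $\Theta(\kappa\log(1/\varepsilon))$ iterations. A much stronger friction, with $\delta$ a suitable multiple of $1/\log^2\kappa$, needs
\[
\Theta\Big(\frac{\kappa}{\log^2\kappa}\,\log\frac1\varepsilon\Big)
\]
iterations, and no constant coefficient does better (Corollary~\ref{cor}). In the convex case the loss is more severe. With the coefficients of FISTA, the worst-case error does not tend to zero (Theorem~\ref{thm:convex}), although each component of the momentum lies between that of ISTA and that of FISTA.

The upper bound uses only the fact that resets occur near the zeros of a component. We compare the objective at pairs of distant iterates, as is done with Zames--Falb multipliers \cite{ZF,LRP}, and we control the resets on all time scales at once by a discrete form of the Marcinkiewicz integral (see \cite[Chapter~I]{St}). The lower bounds use the fact that a component vibrating around zero can be pushed steadily in one direction without advancing. We prescribe a trajectory which exploits this on every dyadic time scale, and we recover the objective by convex interpolation, as in performance estimation \cite{DT,THG}.

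Section~\ref{sec:prel} contains two estimates for real sequences near their zeros. In Section~\ref{sec:upper} we describe the method and prove the upper bound. Finally, in Section~\ref{sec:lower} we prove the lower bounds.

\section{Preliminary results}\label{sec:prel}
We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line, and they are absolute unless otherwise stated. Intervals of indices consist of integers. Dividing $f$ by $L$, we assume from now on that $L=1$. The forward-backward map is
\[
P(y):=\arg\min_x\Big\{\gamma|x|_1+\langle\nabla g(y),x\rangle+\tfrac12|x-y|^2\Big\}.
\]
If $g$ is $\mu$-strongly convex, with $0\le\mu\le1$, then by \cite[Theorem~10.16]{B17}
\begin{equation}\label{eq:fb}
f(P(y))-f(z)\le\frac{1-\mu}2|y-z|^2-\frac12|P(y)-z|^2\qquad\forall y,z\in\R^n.
\end{equation}

\begin{defn}\label{def:Z}
Let $(u_k)_{k\ge t}$ be a real sequence whose increments $v_k=u_k-u_{k-1}$, $k>t$, are square-summable. For an integer $\ell\ge1$ we set
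\begin{gather*}
Z:=\{k>t: |u_k|\le|v_k|\},\qquad U_\ell:=\{k>t:\operatorname{dist}(k,Z)\le\ell\},\\
V_\ell:=\sum_{k\in U_\ell}v_k^2,\qquad
\Omega_\ell:=\frac1\ell\sum_{r=1}^\ell\sum_{k>t}(v_{k+r}-v_k)^2 .
\end{gather*}
For a scalar or vector sequence $w$ we write $\|w\|^2:=\sum_{k>t}|w_k|^2$.
\end{defn}

The set $Z$ collects the times at which $u$ is within one step of zero. The quantity $V_\ell$ is the kinetic energy near those times, and $\Omega_\ell$ measures the oscillation of the velocity on the scale $\ell$. We observe that $V_\ell$ and $\ell\,\Omega_\ell$ are non-decreasing in $\ell$.

\begin{lemma}\label{lem:marc}
If $(e_k)_{k>t}$ is square-summable and vanishes outside $Z$, then
\[
\sum_{r=1}^\ell\frac1{r^2}\sum_{k>t}|e_k|\,|u_{k+r}-u_k|\le C\|e\|\sqrt{V_\ell}.
\]
\end{lemma}

\begin{remark}
Applying the Cauchy--Schwarz inequality for each $r$ separately would lose a factor $\log\ell$. The whole gain in Theorem~\ref{thm:upper} comes from avoiding this loss.
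\end{remark}

\begin{proof}
We extend $e$ and $\tilde v:=|v|\one_{U_\ell}$ by zero to $\Z$. Let $\HL w(j)$ be the supremum of the averages of $|w|$ over the intervals containing $j$. By the Hardy--Littlewood maximal theorem, $\HL$ is bounded on $\ell^2(\Z)$.

Let $k\in Z$ and $j=k+r$ with $1\le r\le\ell$, and let $j-d_j$ be the largest element of $Z$ smaller than $j$. Then $1\le d_j\le r$, and the definition of $Z$ gives
\[
|u_j|\le\sum_{i=j-d_j}^{j}\tilde v_i\le2d_j\,\HL\tilde v(j).
\]
On the other hand, splitting the range $r\ge d_j$ into dyadic pieces, we get
\[
\sum_{r\ge d_j}\frac{|e_{j-r}|}{r^2}\le\sum_{s\ge0}\frac{2^{s+1}d_j}{(2^sd_j)^2}\,\HL e(j)=\frac4{d_j}\,\HL e(j).
\]
Therefore
\[
\sum_{r=1}^\ell\frac1{r^2}\sum_k|e_k||u_{k+r}|\le8\sum_j\HL e(j)\,\HL\tilde v(j)\le C\|e\|\sqrt{V_\ell}.
\]
Since $|u_k|\le\tilde v_k$ on $Z$, the same sum with $|u_k|$ in place of $|u_{k+r}|$ is at most $2\|e\|\sqrt{V_\ell}$.
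\end{proof}

The next lemma says that a sequence cannot return often to zero unless its velocity oscillates.

\begin{lemma}\label{lem:zeros}
For every $\ell\ge4$ we have $V_\ell\le\frac12V_{21\ell}+C\,\Omega_{21\ell}$.
\end{lemma}

\begin{proof}
We partition $\{k>t\}$ into intervals $I$ of $20\ell$ integers. On $I$ we write $v=\bar v+\omega$, where $\bar v$ is the mean of $v$ over $I$. Then
\[
\sum_I v_k^2=20\ell\,\bar v^2+\sum_I\omega_k^2,\qquad
\sum_I\omega_k^2=\frac1{20\ell}\sum_{k,j\in I,\ k<j}(v_j-v_k)^2,
\]
and so $\|\omega\|^2\le2\Omega_{21\ell}$. Every interval that meets $U_\ell$ is contained in $U_{21\ell}$. Hence it suffices to prove that
\begin{equation}\label{eq:local}
\sum_{I\cap U_\ell}v_k^2\le\frac12\sum_Iv_k^2+C\sum_I\omega_k^2 .
\end{equation}
\textbf{Case 1.} No two points of $Z\cap I$ are at distance $\ell$ or more. Then $I\cap U_\ell$ has at most $5\ell$ points: $3\ell$ near $Z\cap I$, and $\ell$ at each end of $I$. The left-hand side of \eqref{eq:local} is thus at most $10\ell\,\bar v^2+2\sum_I\omega_k^2$, as required.

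\noindent\textbf{Case 2.} There are $k,j\in Z\cap I$ with $d=j-k\ge\ell$. From $|\sum_{i=k+1}^jv_i|=|u_j-u_k|\le|v_j|+|v_k|$ we deduce that
\[
(d-2)|\bar v|\le2\sum_{i=k}^j|\omega_i|\le2\sqrt{d+1}\,\Big(\sum_I\omega_i^2\Big)^{1/2}.
\]
Since $d\ge\ell\ge4$, this gives $\ell\,\bar v^2\le20\sum_I\omega_i^2$, and \eqref{eq:local} follows.
\end{proof}

\section{Inertial method with resets and convergence analysis}\label{sec:upper}
Algorithm~\ref{alg} alternates a forward-backward phase and a momentum phase. A component that has just changed sign loses its momentum, and a component that is more than one step away from zero keeps it. These two conditions are mutually exclusive. In the remaining cases any choice is allowed, and our results hold however this choice is made.

\begin{algorithm}
\caption{Inertial forward-backward method with resets at sign changes}\label{alg}
\begin{algorithmic}[1]
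\STATE $x^0$ initial guess, $\beta_1,\beta_2,\ldots\in[0,1]$ momentum coefficients, $y^0\gets x^0$
\FOR{$k=1,2,\ldots$}
\STATE $x^k\gets P(y^{k-1})$, \quad $v^k\gets x^k-x^{k-1}$
\STATE for $i=1,\ldots,n$ choose $\theta_i^k\in[0,1]$ such that
\STATE \qquad (R1) \ $\theta^k_i=0$ if $x_i^kx_i^{k-1}<0$
\STATE \qquad (R2) \ $\theta^k_i=1$ if $|x_i^k|>|v_i^k|$
\STATE $p_i^k\gets\theta_i^k\beta_kv_i^k$ for $i=1,\ldots,n$
\STATE $y^k\gets x^k+p^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The prescription of \cite[Section~3]{SCF} is to erase $p_i^k$ if the $i$-th component is null or has changed sign, and to shorten $p^k_i$ if the momentum phase would cross zero. Each of these events implies $|x_i^k|\le|v_i^k|$, so this prescription satisfies (R1) and (R2).
\end{remark}

In this section $g$ is $\mu$-strongly convex, $\kappa=1/\mu$, $f(x^*)=0$, and $\beta_k\equiv1-\delta$ with $\delta\in[0,1]$. We put $p^0=0$, and we introduce the energy and the erased momentum
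\[
E_k:=f(x^k)+\tfrac12|p^k|^2,\qquad e^k:=(1-\delta)v^k-p^k .
\]
The norms $\|v\|$ and $\|e\|$ are taken over $k>t$, where $t\ge0$ is an arbitrary starting time.

\begin{lemma}\label{lem:energy}
The sequence $(E_k)$ is non-increasing, with a limit $E_\infty\ge0$, and
\begin{equation}\label{eq:diss}
(2\delta-\delta^2)\|v\|^2+\|e\|^2\le2(E_t-E_\infty),\qquad
\|v\|^2\le2\min\{\kappa,1/\delta\}E_t .
\end{equation}
Moreover, $|v^k|^2\le2E_t$ for $k>t$, and for every $k\ge1$ and $z\in\R^n$
\begin{equation}\label{eq:basic}
E_{k+1}-f(z)\le\langle v^{k+1}-v^k+\delta v^k+e^k,\,z-x^k\rangle+\tfrac12|v^k|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Taking $y=y^{k-1}$ and $z=x^{k-1}$ in \eqref{eq:fb}, we find $f(x^k)+\frac12|v^k|^2\le E_{k-1}-\frac\mu2|p^{k-1}|^2$. Thus $|v^k|^2\le2E_{k-1}$ and
\[
2(E_{k-1}-E_k)\ge|v^k|^2-|p^k|^2+\mu|p^{k-1}|^2\ge0 .
\]
We sum over $k>t$. The bound $|p^k|^2+|e^k|^2\le(1-\delta)^2|v^k|^2$ gives the first inequality in \eqref{eq:diss}, and hence $\delta\|v\|^2\le2E_t$. The bound $|v^k|^2-|p^k|^2+\mu|p^k|^2\ge\mu|v^k|^2$ gives $\mu\|v\|^2\le2E_t$. Finally, \eqref{eq:fb} with $y=y^k$ yields
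\[
f(x^{k+1})+\tfrac12|v^{k+1}|^2-f(z)\le\langle v^{k+1}-p^k,z-x^k\rangle+\tfrac12|p^k|^2,
\]
which implies \eqref{eq:basic} because $|p^j|\le|v^j|$ for every $j\ge1$.
\end{proof}

The key point is that, when the energy decays slowly, the resets can account only for a fraction $O(\delta)$ of it.

\begin{proposition}\label{prop:key}
For every $\delta\in(0,1]$ there is a positive integer $T\le e^{C/\sqrt\delta}$, depending only on $\delta$, such that for every $t\ge0$
\[
\|e\|^2\le4(E_t-E_{t+T})+8\delta E_t .
\]
\end{proposition}

\begin{proof}
Let $\ell_s:=21^s\lceil64\delta^{-4}\rceil$ and $T:=\ell_{2m}$, where the integer $m$ is chosen at the end. We put $B:=E_t-E_{t+T}$. Since $\delta\|v\|^2\le2E_t$, it is enough to derive a contradiction from
\begin{equation}\label{eq:contra}
\|e\|^2>4\big(B+\delta^2\|v\|^2\big).
\end{equation}
We apply Definition~\ref{def:Z} to each component $(x_i^k)_{k\ge t}$, and we denote again by $V_\ell$ and $\Omega_\ell$ the sums over the components.

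\noindent\textbf{Step 1: a single time scale.} Let $\ell_0\le\ell\le T$ and $w^k:=x^{k+\ell}-x^k$. We take $z=x^{k+\ell}$ in \eqref{eq:basic}, use $f(z)\le E_{k+\ell}$, and sum over $k>t$. The series converge because $v$, $e$ and $w$ are square-summable. Let $Q:=(\delta-\delta^2/2)\|v\|^2+\frac12\|e\|^2$, so that $Q\le\frac12\|v\|^2$. By \eqref{eq:diss}, on the left-hand side we have
\[
\sum_{k>t}(E_{k+1}-E_{k+\ell})=\sum_{k=t+2}^{t+\ell}(E_k-E_\infty)\ge(\ell-1)(Q-B)\ge\ell(Q-B)-\tfrac12\|v\|^2 .
\]
On the right-hand side, a summation by parts gives
\[
\sum_{k>t}\langle v^{k+1}-v^k,w^k\rangle=-\langle v^{t+1},w^{t+1}\rangle+\sum_{k>t+1}\langle v^k,v^k-v^{k+\ell}\rangle\le(\sqrt\ell+2)\|v\|^2,
\]
and polarization gives
\[
\sum_{k>t}\langle v^k,w^k\rangle=\sum_{r=1}^\ell\sum_{k>t}\langle v^k,v^{k+r}\rangle\le\ell\|v\|^2-\frac\ell2\Omega_\ell .
\]
After division by $\ell$, the terms $\delta\|v\|^2$ cancel and we obtain
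\[
\frac12\|e\|^2+\frac\delta2\Omega_\ell\le\frac1\ell\sum_{k>t}\langle e^k,w^k\rangle+B+\Big(\frac{\delta^2}2+\frac4{\sqrt\ell}\Big)\|v\|^2 .
\]
Since $4/\sqrt\ell\le\delta^2/2$, it follows from \eqref{eq:contra} that
\begin{equation}\label{eq:scale}
\|e\|^2+\delta\,\Omega_\ell\le\frac4\ell\sum_{k>t}\langle e^k,x^{k+\ell}-x^k\rangle\qquad\text{for }\ell_0\le\ell\le T .
\end{equation}

\noindent\textbf{Step 2: summation over the scales.} Let $1\le q\le2m$. We divide \eqref{eq:scale} by $\ell$ and sum over $\ell_0\le\ell<\ell_q$. On the range $\ell_s\le\ell<\ell_{s+1}$ we have $\Omega_\ell\ge\Omega_{\ell_s}/21$ and $\sum1/\ell\ge1$. By (R2), each component of $e$ vanishes outside the corresponding set $Z$. Hence Lemma~\ref{lem:marc}, followed by the Cauchy--Schwarz inequality over the components, yields
\begin{equation}\label{eq:sumA}
q\|e\|^2+\delta\sum_{s<q}\Omega_{\ell_s}\le C\|e\|\sqrt{V_{\ell_q}} .
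\end{equation}
Summing Lemma~\ref{lem:zeros} over $\ell=\ell_0,\ldots,\ell_{q-2}$ and using the monotonicity of $V_\ell$, we also get
\begin{equation}\label{eq:sumB}
\sum_{s<q}V_{\ell_s}\le2V_{\ell_q}+C\sum_{s<q}\Omega_{\ell_s}.
\end{equation}

\noindent\textbf{Step 3: conclusion.} Let $\alpha_s:=V_{\ell_s}/\|e\|^2$ and $Y_q:=q+\delta\sum_{s<q}\alpha_s$. By \eqref{eq:contra} we have $2\delta\sqrt{\alpha_q}\le1$. Therefore \eqref{eq:sumA} and \eqref{eq:sumB} give
\[
Y_q\le C\sqrt{\alpha_q}+2\delta\alpha_q\le C_1\sqrt{\alpha_q}\le C_1/\delta,
\]
with an absolute constant $C_1\ge1$. It follows that $Y_{q+1}\ge Y_q+\delta\alpha_q\ge Y_q(1+\delta Y_q/C_1^2)$, where $\delta Y_q/C_1^2\le1$. Thus
\[
\frac1{Y_{q+1}}\le\frac1{Y_q}-\frac\delta{2C_1^2}.
\]
Summing over $m\le q<2m$ and using $Y_m\ge m$, we find $0<1/m-m\delta/(2C_1^2)$. This is false for $m=\lceil2C_1/\sqrt\delta\rceil$, and with this choice $T\le e^{C/\sqrt\delta}$.
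\end{proof}

We can now prove the convergence result. The time scale $\tau_A$ is defined in \eqref{eq:tau}.

\begin{theorem}\label{thm:upper}
There are absolute constants $A,c,C>0$ with the following property. Let $f$ be as in \eqref{eq:f}, with $g$ strongly convex of condition number $\kappa$, and let $(x^k)$ be generated by Algorithm~\ref{alg} with $\beta_k\equiv1-\delta\in[0,1]$. Then
\[
f(x^k)-f(x^*)\le C\,e^{-ck/\tau_A}\big(f(x^0)-f(x^*)\big)\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
We fix $t\ge0$ and $d\ge1$, and we put $w^k:=x^*-x^k$. Then $w^{k-1}-w^k=v^k$, and strong convexity gives $|w^k|^2\le2\kappa E_t$ for $k\ge t$. With sums over $t<k\le t+d$, summation by parts and Lemma~\ref{lem:energy} yield
\begin{gather*}
\sum\langle v^{k+1}-v^k,w^k\rangle\le4\sqrt\kappa\,E_t+\|v\|^2,\\
\sum\langle v^k,w^k\rangle\le\frac12\sum\big(|w^{k-1}|^2-|w^k|^2\big)\le\kappa E_t .
\end{gather*}
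Let $\bar\tau:=\delta\kappa+\min\{\kappa,1/\delta\}$, so that $\sqrt\kappa\le\bar\tau\le2\kappa$. Summing \eqref{eq:basic} with $z=x^*$ and using \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:halve}
E_{t+d+1}\le\frac{7\bar\tau}dE_t+\|e\|\sqrt{\frac{2\kappa E_t}d}.
\end{equation}
Since $\|e\|^2\le2E_t$, the energy is halved within any $C\kappa$ iterations. Hence $E_k\le Ce^{-ck/\kappa}E_0$.

Now let $\delta>0$, take $T$ from Proposition~\ref{prop:key}, and set $\tau:=\bar\tau+T/\delta$. At each time $t$ there are two possibilities.
\begin{itemize}
\item If $E_t-E_{t+T}\ge\delta E_t$, then $E_{t+T}\le e^{-T/\tau}E_t$.
\item Otherwise $\|e\|^2\le12\delta E_t$, and by \eqref{eq:halve} the energy is halved within $C\bar\tau$ iterations.
\end{itemize}
In both cases there is $s$ with $1\le s\le C\tau$ and $E_{t+s}\le e^{-cs/\tau}E_t$. Iterating, and using the monotonicity of the energy, we get $E_k\le Ce^{-ck/\tau}E_0$. For a suitable $A$ we have $\min\{\kappa,\tau\}\le\tau_A$. Since $f(x^k)\le E_k$ and $E_0=f(x^0)$, the proof is complete.
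\end{proof}

\begin{remark}
Without resets we have $e=0$, and \eqref{eq:halve} gives the time scale $\bar\tau$, which equals $2\sqrt\kappa$ for $\delta=1/\sqrt\kappa$. If resets were allowed everywhere, the choice $\theta\equiv0$ would give ISTA and no gain would be possible. Condition (R2) is therefore essential, whereas (R1) has not been used.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section we assume that, for some $\delta,b\ge0$,
\begin{equation}\label{eq:sched}
1-\beta_k\le\delta+\frac bk\qquad\forall k\ge1,
\end{equation}
and we set $\beta_0:=0$. Constant momentum corresponds to $b=0$. The usual coefficients of FISTA, such as $\beta_k=(k-1)/(k+2)$, and the frictionless choice $\beta_k\equiv1$ correspond to $\delta=0$. The constants may now depend on $b$. We first prescribe the trajectory, one component at a time.

\begin{defn}\label{def:track}
A \emph{track} is an eventually constant sequence $(u_k)_{k\ge0}$ of non-zero real numbers and symbols $0^+,0^-$ with the following property: if $0^\pm$ is replaced by $\pm\xi$, with $\xi>0$ small enough, then every $k\ge1$ falls under (R1) or (R2). This determines $\theta_k\in\{0,1\}$. Reading $0^\pm$ as $0$, we define the velocity and the \emph{force} by
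\[
v_k:=u_k-u_{k-1},\qquad a_1:=v_1,\qquad a_{k+1}:=v_{k+1}-\theta_k\beta_kv_k\qquad(k\ge1).
\]
A family of $n$ tracks gives vectors $x^k,v^k,a^k\in\R^n$ and a final position $x^\infty$. We set
\[
\phi(k,j):=\langle a^k,x^j-x^k\rangle\qquad\text{for }k\ge1,\ 0\le j\le\infty .
\]
\end{defn}

The function $\phi$ is the sum of the functions $\phi_u$ of the single tracks, and $\phi_{\lambda u}=\lambda^2\phi_u$ for $\lambda>0$. The next lemma turns a family of tracks into a run of the algorithm. It tolerates a bounded violation of the interpolation inequalities during the first steps.

\begin{lemma}\label{lem:real}
For every $k_0\ge1$ and $M>0$ there is $C_0=C_0(k_0,M)$ with the following property. Consider a finite family of tracks, an integer $K\ge k_0+2$, real numbers $F_1,\ldots,F_K$, a point $x^\star$, and $\nu\in(0,1/C_0]$. Put $F_\star=0$ and $a^\star=0$, and for distinct $k,j\in\{1,\ldots,K,\star\}$ let
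\[
D(k,j):=\langle a^k,x^j-x^k\rangle-F_k+F_j-\frac\nu2|x^j-x^k|^2 .
\]
Assume that $D(k,j)\ge-M$ for $1\le k<k_0$, and that $D(k,j)>0$ for $k\in\{k_0,\ldots,K,\star\}$. Then there are an objective \eqref{eq:f}, with $L=1$, $\mu=\nu/2$ and minimizer $\hat x^*$, and an initial guess $\hat x^0$, such that the iterates of Algorithm~\ref{alg} satisfy
\begin{gather*}
f(\hat x^k)-f(\hat x^*)\ge\tfrac12\big(F_k-|a^k|^2\big)\qquad\text{for }k_0+2\le k\le K,\\
f(\hat x^0)-f(\hat x^*)\le F_1+|a^1|^2+C_0,\qquad|\hat x^0-\hat x^*|\le|x^0-x^\star|+C_0 .
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1: the first iterations.} Let $z$ be the track that starts at $0^+$, has forces $a_k=k_0+1-k$ for $1\le k\le k_0$, and is constant from time $k_0$ on. It always falls under (R2), and $1\le v_k\le k_0^2$ for $1\le k\le k_0$. Moreover $a_{k_0+1}\le0$, and the later forces vanish. We put $z_\star:=z_{k_0}$, $H_\star:=0$ and $H_k:=\sum_{i>k}(a_i+\frac12)v_i$. Whenever $v_i\ne0$, we have $a_k\ge a_i+1$ if $k<i$, and $a_k\le a_i$ if $k\ge i$ or $k=\star$. Summing over the steps between $k$ and $j$, we get
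\[
a_k(z_j-z_k)-H_k+H_j\ge\tfrac12|z_j-z_k|\qquad\forall k,j\in\{1,\ldots,K,\star\}.
\]
We add to the family the track $\lambda z$, with $\lambda^2=4(M+1)$, and we replace $F_k$ by $F_k+\lambda^2H_k$. If $\nu\le1/(2k_0^3)$, then $D(k,j)$ increases by at least $(M+1)|z_j-z_k|$, and $|z_j-z_k|\ge1$ when $k<k_0$. Thus all the $D(k,j)$ become positive. The quantities $F_1$, $|a^1|^2$ and $|x^0-x^\star|$ increase by amounts bounded in terms of $k_0$ and $M$, while $F_k$ and $|a^k|$ are unchanged for $k\ge k_0+2$.

\noindent\textbf{Step 2: interpolation.} We replace $0^\pm$ by $\pm\xi$ and recompute velocities and forces. For small $\xi$ the finitely many strict inequalities $D(k,j)>0$ persist. Hence the $\nu$-strongly convex function
\[
G(x):=\max_{k\in\{1,\ldots,K,\star\}}\Big\{F_k-\langle a^k,x-x^k\rangle+\frac\nu2|x-x^k|^2\Big\}
\]
satisfies $G(x^k)=F_k$ and $-a^k\in\partial G(x^k)$. Let $g(y):=\min_x\{G(x)+\frac12|x-y|^2\}$ be its Moreau envelope. Then $\nabla g$ is $1$-Lipschitz and $y-\nabla g(y)=\operatorname{prox}_G(y)$ (see \cite[Chapter~6]{B17}). Since $g^*=G^*+\frac12|\cdot|^2$, the function $g$ is $\frac\nu{1+\nu}$-strongly convex, and its minimum is $g(x^\star)=0$.

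We first run the algorithm on $g$ from $x^0$, with $\gamma=0$. If it has followed the tracks up to time $k-1$, then (R1) and (R2) force $y^{k-1}=x^k-a^k$, and $\operatorname{prox}_G(x^k-a^k)=x^k$. So it follows them up to time $K$. The subgradient inequality for $G$ gives $g(x^k)\ge F_k-\frac12|a^k|^2$, and we have $g(x^0)=F_1+\frac12|a^1|^2$.

Finally, the conditions in (R1) and (R2) are open. Therefore the first $K$ iterates for $g+\gamma|\cdot|_1$ tend to $x^1,\ldots,x^K$ as $\gamma\to0^+$. By strong convexity, the minimizer and the minimum tend to $x^\star$ and $0$. Since $D(\star,k)>0$ implies $F_k>0$, the stated bounds hold when $\xi$ and then $\gamma>0$ are small enough.
\end{proof}

The effect of the resets is contained in the following lemma. At times in an interval $J$, a component that rests at zero can bear a force proportional to $\lambda$, at a cost proportional to $\lambda^2$.

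\begin{lemma}\label{lem:hold}
Let $J\subset[3,\infty)$ be a finite interval, let $u$ be a track that vanishes on $[\min J-3,\max J+1]$, and let $\lambda>0$. There are six tracks of the form $u+\lambda\zeta$ which together satisfy
\begin{equation}\label{eq:hold}
\phi(k,j)\ge6\phi_u(k,j)+\lambda\beta_{k-1}\one_J(k)\,u_j-5\lambda^2\one_{J\cup(J-1)}(k).
\end{equation}
Each $\zeta$ vanishes outside $J-1$ and takes its values in $\{0,1\}$ or in $\{0,-1\}$.
\end{lemma}

\begin{proof}
We fix a residue modulo $3$ and a sign $\sigma=\pm1$. We put $\zeta_s=\sigma$ at the times $s\in J-1$ with that residue, and $\zeta=0$ elsewhere. At the times $(s-1,s,s+1)$ the new track takes the values
\[
(0^-,-\lambda,0^+)\quad\text{if }\sigma=-1,\qquad\qquad(0^-,\lambda,0^-)\quad\text{if }\sigma=1 .
\]
These triples are disjoint, and they do not touch the steps in which $u$ moves. We have $(\theta_s,\theta_{s+1})=(1,0)$ in the first case and $(\theta_s,\theta_{s+1})=(0,0)$ in the second. Hence the force of the new track is that of $u$ plus $\lambda a^\zeta$, where
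\[
(a^\zeta_s,a^\zeta_{s+1})=(-1,1+\beta_s)\quad\text{if }\sigma=-1,\qquad
(a^\zeta_s,a^\zeta_{s+1})=(1,-1)\quad\text{if }\sigma=1,
\]
and $a^\zeta=0$ at all other times. Summing over the six choices, we find
\[
\sum\zeta_k=0,\qquad\sum a_k^\zeta=\beta_{k-1}\one_J(k),\qquad\sum|a_k^\zeta|\le5\,\one_{J\cup(J-1)}(k).
\]
We now expand $\phi$, recalling that $u_k=0$ on $J$ and $|\zeta_j-\zeta_k|\le1$, and we obtain \eqref{eq:hold}.
\end{proof}

We call \emph{run} a track that starts at $0^+$ and whose velocity is positive and non-decreasing on a finite interval, and zero outside it. A run always falls under (R2). Its force is zero before the motion, non-negative during it, and non-positive afterwards. Therefore
\begin{equation}\label{eq:run}
\phi_u(k,j)\ge-a_kv_k\,(k-j)_+ .
\end{equation}
The \emph{ramp} $r^{t,\ell}$ is the run with $v_{t+i}=i/\ell$ for $1\le i\le\ell$. Its final height is at least $\ell/2$. If $t\ge\ell$, then \eqref{eq:sched} gives
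\begin{equation}\label{eq:ramp}
0\le a_kv_k\le\Big(\delta+\frac{b+1}\ell\Big)\one_{(t,t+\ell]}(k).
\end{equation}

Convexity requires the force at time $k$ to account for all the later decrease of the objective. We meet this requirement separately on each dyadic time scale, with components that are held at zero at time $k$ and then travel along a ramp. If holding them costs $\eta$, the friction on the ramp costs about $\delta/\eta$. Thus a scale costs about $\sqrt\delta$, and we can afford a number of scales of order $1/\sqrt\delta$. This is the same threshold as in Proposition~\ref{prop:key}.

\begin{proposition}\label{prop:cascade}
There are $k_0$ and $N_0$, depending only on $b$, with the following property. Let $N\ge N_0$ be a power of $2$ with $\sqrt\delta\log_2N\le10^{-5}$, let $K\ge k_0$, and assume that either
\[
\text{\rm(i)}\ \ S_k=e^{-k/N},\qquad\text{or}\qquad\text{\rm(ii)}\ \ S_k=(k+1)^{-1/4}\ \text{ and }\ K\le N .
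\]
Put $\rho_k:=S_{k-1}-S_k$ and $S_\infty:=0$. Then there is a finite family of tracks such that, for $1\le k\le K$ and $0\le j\le K$, and in case {\rm(i)} also for $j=\infty$,
\begin{gather}
\phi(k,j)\ge
\begin{cases}\frac72(S_k-S_j)+\frac13|S_k-S_j|&\text{if }k\ge k_0,\\-C&\text{if }k<k_0,\end{cases}\label{eq:casc1}\\
|x^j-x^k|^2\le CN|S_k-S_j|,\qquad|v^k|^2\le C\rho_k\sqrt{\min\{k,N\}}.\label{eq:casc2}
\end{gather}
\end{proposition}

\begin{proof}
We fix a power of two $\ell_0\ge10^{10}(b+1)$ and put $m:=3\ell_0+2$. Below, $\ell$ ranges over the powers of two in $[\ell_0,N]$, and
\[
\eta_\ell:=\sqrt\delta+\sqrt{(b+1)/\ell}+10^{-5}\sqrt{\ell/N},\qquad\text{so that}\qquad\sum_\ell\eta_\ell\le10^{-4}.
\]
The sequence $(\rho_k)$ is positive and decreasing, and $\delta$ is small when $N_0$ is large. Hence we can choose $k_0\ge3$ and $N_0\ge\ell_0$ such that
\begin{equation}\label{eq:k0}
\rho_{k+m}\ge0.99\rho_k,\qquad4m(1-\beta_{k-1})\le0.02\qquad\forall k\ge k_0 .
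\end{equation}
In particular $\beta_{k-1}\ge\frac12$ for $k\ge k_0$.

\noindent\textbf{Step 1: short times.} For each $t\in[0,K)$ we take the run whose velocities at the times $t+1,\ldots,t+m$ are $\sqrt{\rho_{t+m}}\,(1,2,2,\ldots,2)$. Up to the factor $\sqrt{\rho_{t+m}}$, its force at time $k=t+i$ equals $1$ for $i=1$, equals $2-\beta_{k-1}$ for $i=2$, and equals $2(1-\beta_{k-1})$ for $3\le i\le m$. Let $\phi_0$ be the contribution of these runs. Those moving at time $k$ have $\rho_{t+m}\le\rho_k$, so \eqref{eq:run} gives
\begin{equation}\label{eq:short1}
\phi_0(k,j)\ge-\big(3+4m(1-\beta_{k-1})\big)\rho_k(k-j)_+ .
\end{equation}
If $j>k\ge k_0$, all the runs contribute non-negatively. Keeping only $t=k-1$ and $t=k-2$, we get
\begin{equation}\label{eq:short2}
\phi_0(k,j)\ge4\rho_{k+m}\min\{j-k,3\ell_0\}\ge3.96\big(S_k-S_{\min\{j,k+3\ell_0\}}\big).
\end{equation}

\noindent\textbf{Step 2: long times.} For each $\ell$ and each integer $q\ge0$ with $q\ell<K$, we set $w:=48\rho_{(q+3)\ell}$ and apply Lemma~\ref{lem:hold} with
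\[
u=\sqrt{w/\eta_\ell}\;r^{(q+2)\ell,\,\ell},\qquad\lambda=\sqrt{w\eta_\ell},\qquad J=(q\ell,(q+1)\ell]\cap[3,\infty).
\]
Let $\phi_\ell$ be the contribution of the scale $\ell$. At time $k$ at most one of its ramps is moving, and the last term of \eqref{eq:hold} is present for at most two values of $q$. In each of these cases $w\le48\rho_k$. The middle term of \eqref{eq:hold} is always non-negative. If $k\ge k_0$, $k\in J$ and $j\ge k+3\ell$, then the ramp is complete at time $j$, and this term is at least
\[
w\ell/4\ge12\ell\rho_{k+3\ell}\ge4(S_{k+3\ell}-S_{k+6\ell}).
\]
Using \eqref{eq:run}, \eqref{eq:ramp} and $\delta+(b+1)/\ell\le\eta_\ell^2$, we conclude that
\begin{equation}\label{eq:long}
\phi_\ell(k,j)\ge4(S_{k+3\ell}-S_{k+6\ell})\one_{\{k\ge k_0,\ j\ge k+3\ell\}}-\eta_\ell\rho_k\big(480+288(k-j)_+\big).
\end{equation}

\noindent\textbf{Step 3: proof of \eqref{eq:casc1}.} If $j<k$, then $\rho_k(k-j)\le S_j-S_k$. By \eqref{eq:short1} and \eqref{eq:long},
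\[
\phi(k,j)\ge-\big(3.08+4m(1-\beta_{k-1})\big)(S_j-S_k).
\]
This is at least $-C$ in general, and at least $-3.1(S_j-S_k)$ for $k\ge k_0$.

If $j>k$, the same estimates give $\phi(k,j)\ge-0.048\rho_k\ge-C$. For $k\ge k_0$ we also use \eqref{eq:short2}, and we observe that the intervals $(k+3\ell,k+6\ell]$ cover $(k+3\ell_0,k+6N]$. Thus
\[
\phi(k,j)\ge3.96\big(S_k-S_{\min\{j,k+6N\}}\big)-0.048\rho_k\ge\big(3.96(1-e^{-6})-0.05\big)(S_k-S_j).
\]
Here we used $0.99\rho_k\le\rho_{k+1}\le S_k-S_j$, together with $S_{k+6N}=e^{-6}S_k$ in case (i) and $j\le N$ in case (ii). The last coefficient exceeds $\frac72+\frac13$, and $3.1<\frac72-\frac13$. This proves \eqref{eq:casc1}.

\noindent\textbf{Step 4: proof of \eqref{eq:casc2}.} At any time $i$, the sum of the squared velocities is at most $C\rho_i$ for the runs of Step~1 and for the terms $\lambda\zeta$. For the ramps of scale $\ell$ it is at most $C\rho_i/\eta_\ell$, and it vanishes if $i\le\ell$. Since $1/\eta_\ell\le\sqrt\ell$, the bound on $|v^k|^2$ follows.

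Next, the squared displacement of a run between two times is at most the duration of the run times the sum of its squared velocities between those times. The same holds for $\zeta$ with the factor $1$, because $\zeta$ takes only two values. Hence
\[
|x^j-x^k|^2\le C\Big(m+\sum_\ell\frac\ell{\eta_\ell}\Big)|S_k-S_j|,
\]
and we conclude by $\ell/\eta_\ell\le10^5\sqrt{\ell N}$.
\end{proof}

Let the coefficients $\beta_k$ and the way of choosing the $\theta_i^k$ be given. We denote by $\Rk$ the supremum of
\[
\frac{f(x^k)-f(x^*)}{f(x^0)-f(x^*)}
\]
over all dimensions, all objectives \eqref{eq:f} with $L=1$ and $\mu=1/\kappa$, and all $x^0\ne x^*$.

\begin{theorem}\label{thm:lower}
Let $A':=10^{-5}\log2$.
\begin{itemize}
\item[(a)] If $\beta_k\equiv1-\delta\in[0,1]$, then $\Rk\ge c\,e^{-Ck/\tau_{A'}}$ for all $\kappa,k\ge C$, with absolute constants $c,C$.
\item[(b)] If $1-\beta_k\le b/k$ for all $k\ge1$, then $\Rk\ge c\,e^{-Ck/\kappa}$ for all $\kappa,k\ge C$, with $c,C$ depending only on $b$.
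\end{itemize}
\end{theorem}

\begin{proof}
We take the family of Proposition~\ref{prop:cascade} in case (i), with $K\ge k_0+2$, and we set $F_k:=\frac72S_k$, $x^\star:=x^\infty$ and $\nu:=c/N$. For $c$ small enough, \eqref{eq:casc1} and \eqref{eq:casc2} show that the hypotheses of Lemma~\ref{lem:real} hold with $M=C$. Moreover $|a^1|\le C$ and, after enlarging $N_0$,
\[
|a^K|^2\le2|v^K|^2+2|v^{K-1}|^2\le CS_K/\sqrt N\le S_K .
\]
We obtain an objective with condition number at most $CN$, initial error at most $C$, and error at least $e^{-K/N}$ at time $K$. Let $\Lambda:=\min\{\kappa,e^{A'/\sqrt\delta}\}$. If $\Lambda$ is at least a suitable constant $C_2$, we can choose an admissible $N\ge c\Lambda$ for which this condition number does not exceed $\kappa$. Hence
\begin{equation}\label{eq:low1}
\Rk\ge c\,e^{-Ck/\Lambda}\qquad\text{if }\Lambda\ge C_2\text{ and }k\ge k_0+2 .
\end{equation}
With $\delta=0$ this proves (b).

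For (a) we also need a one-dimensional example. We assume that $\delta^2\kappa\ge4$, so that $\sigma:=2/(\delta\kappa)\le\delta/2$, and we take $g(x)=\frac1{2\kappa}(x-2)^2-\gamma x$ and $x^0=3$. While the iterates stay in $[2,3]$, condition (R2) applies, and $z_k:=x^k-2$ satisfies
\[
z_{k+1}=(1-1/\kappa)\big(z_k+(1-\delta)(z_k-z_{k-1})\big),\qquad z_{-1}=z_0=1 .
\]
If $1-\sigma\le z_k/z_{k-1}\le1$, then
\[
1\ge\frac{z_{k+1}}{z_k}\ge1-\frac1\kappa-\frac{(1-\delta)\sigma}{1-\sigma}\ge1-\frac1\kappa-\Big(1-\frac\delta2\Big)\sigma=1-\sigma .
\]
By induction we obtain
\begin{equation}\label{eq:low2}
\Rk\ge(1-\sigma)^{2k}\ge e^{-8k/(\delta\kappa)}\qquad\text{if }\delta^2\kappa\ge4 .
\end{equation}
We recall that $\tau_{A'}=\delta\kappa+\Lambda$ and that $\kappa$ is large. If $\Lambda<C_2$, then $\delta\ge c$, so \eqref{eq:low2} applies and $\Lambda\le\delta\kappa$. If $\Lambda\ge C_2$ and $\delta^2\kappa<4$, then \eqref{eq:low1} applies and $\delta\kappa\le\min\{\kappa,4/\delta\}\le C\Lambda$. In the remaining case both estimates apply. This proves (a).
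\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge C$ and $0<\varepsilon\le c$. For $\beta_k\equiv1-\delta$, let $K_\varepsilon(\delta)$ be the first index from which on $\Rk\le\varepsilon$. Then, with absolute constants,
\[
\min_{\delta\in[0,1]}K_\varepsilon(\delta)=\Theta\Big(\frac\kappa{\log^2\kappa}\log\frac1\varepsilon\Big).
\]
Moreover, $K_\varepsilon(\delta)=\Theta(\kappa\log(1/\varepsilon))$ whenever $\delta\le(A'/\log\kappa)^2$. This range contains Nesterov's choice $\delta=2/(\sqrt\kappa+1)$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give $c\,\tau_{A'}\log(1/\varepsilon)\le K_\varepsilon(\delta)\le C\tau_A\log(1/\varepsilon)$, and we always have $\tau_A\le2\kappa$. If $\delta\le(A'/\log\kappa)^2$, then $\tau_{A'}\ge\kappa$. Otherwise $\tau_{A'}\ge\delta\kappa\ge c\kappa/\log^2\kappa$. Finally, for $\delta=(2A/\log\kappa)^2$ we have $\tau_A=\delta\kappa+\sqrt\kappa\le C\kappa/\log^2\kappa$.
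\end{proof}

We now drop the bound on the condition number. In this case a component can leave its optimal value, travel a long way to zero, and be held there.

\begin{theorem}\label{thm:convex}
Assume that $1-\beta_k\le b/k$ for all $k\ge1$. There are $c,C>0$, depending only on $b$, with the following property. For every $K\ge C$ there exist a convex objective \eqref{eq:f}, with a unique minimizer $x^*$, and an initial guess $x^0\ne x^*$, such that the iterates of Algorithm~\ref{alg} satisfy
\[
f(x^k)-f(x^*)\ge c\,L\,|x^0-x^*|^2\qquad\text{for all }C\le k\le K .
\]
\end{theorem}

\begin{proof}
We take the family of Proposition~\ref{prop:cascade} in case (ii), with $\delta=0$ and $N\ge\max\{K,N_0\}$. Let $\ell_1$ be a large power of two, depending only on $b$. For every power of two $\ell\in[\ell_1,K]$ we consider the descending ramp
\[
u_k:=\ell^{-1/5}\big(r^{\ell,\ell}_{2\ell}-r^{\ell,\ell}_k\big),
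\]
whose values for $k\ge2\ell$ are read as $0^-$. This is a track, because $u_k\ge|v_{k+1}|>|v_k|$ for $\ell<k<2\ell$ and the sign changes at $k=2\ell$. Its force is $-\ell^{-1/5}$ times that of the ramp up to time $2\ell$, and zero afterwards. We apply Lemma~\ref{lem:hold} with $J=(3\ell,6\ell]$ and $\lambda=\ell^{-7/10}$, and we add the six tracks to the family. By \eqref{eq:hold}, \eqref{eq:run} and \eqref{eq:ramp}, they contribute to $\phi(k,j)$ at least
\[
\lambda\beta_{k-1}\one_J(k)\,u_j-C\ell^{-7/5}\max\{1,k-j\}\,\one_{(\ell,6\ell]}(k).
\]
A given $k$ belongs to $(\ell,6\ell]$ for at most three values of $\ell$, and for these values $\rho_{k+1}\ge c\ell^{-5/4}$. Moreover $\rho_{k+1}\max\{1,k-j\}\le|S_k-S_j|$ for $j\ne k$. Since $\frac75>\frac54$, for $\ell_1$ large the negative terms add up to at most $\frac16|S_k-S_j|$ in absolute value.

The first term is non-negative. We enlarge $k_0$ so that $k_0>3\ell_1$. Then every $k\in[k_0,K]$ belongs to one of the intervals $J$, and for $j=0$ the corresponding term is at least $\ell^{1/10}/4$. This is at least $5$ if $\ell_1$ is large.

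We now set $x^\star:=x^0$ and $F_k:=1+\frac72S_k$. With $\nu=0$, for $k_0\le k\le K$ and $1\le j\le K$, estimate \eqref{eq:casc1} gives
\[
D(k,j)\ge\tfrac16|S_k-S_j|,\qquad D(k,\star)\ge\tfrac72(S_k-1)+5-F_k=\tfrac12,\qquad D(\star,j)=F_j>0 .
\]
For $k<k_0$ we have $D(k,\cdot)\ge-C$. Hence Lemma~\ref{lem:real} applies for some small $\nu>0$, with $M$ depending only on $b$. It produces an objective with $|\hat x^0-\hat x^*|\le C_0$. By \eqref{eq:casc2} and the size of the new tracks, $|a^k|^2\le Ck^{-2/5}$. Therefore $f(\hat x^k)-f(\hat x^*)\ge\frac14$ for $C\le k\le K$, and in particular $\hat x^0\ne\hat x^*$.
\end{proof}

\begin{remark}
The gradient restart of \cite{OC} does not remove these lower bounds. It is triggered when $\langle y^{k-1}-x^k,v^k\rangle>0$, that is, when $\langle a^k,v^k\rangle<0$. Every track used above satisfies $a_kv_k\ge0$, with strict inequality for the run of Proposition~\ref{prop:cascade} that starts at $t=k-1$. Thus, for $\xi$ and $\gamma$ small, no restart occurs up to time $K$. None occurs in the one-dimensional example either.
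\end{remark}

\section*{Conclusions}
Erasing the momentum of the components that change sign removes almost all the worst-case acceleration of the forward-backward method. With a constant coefficient the best gain is of order $\log^2\kappa$, and it requires far more friction than the classical tuning. With the coefficients of FISTA, even the $O(1/k)$ guarantee of ISTA is lost.

The objectives of Section~\ref{sec:lower} depend on the number of iterations. Their dimension grows with this number, their parameter $\gamma$ is small, and our constants are very large. For these reasons our results do not conflict with the good numerical behaviour reported in \cite{SCF}. We have not determined the rate of \cite[Algorithm~2]{SCF} itself, whose update and restart test differ from those considered here. It also remains open whether a non-monotone sequence of coefficients, such as a periodic restart, can gain more than $\log^2\kappa$, and whether the lower bounds hold for quadratic $g$.

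\begin{thebibliography}{99}

\bibitem{AG} G. Andrew, J. Gao. Scalable training of $L_1$-regularized log-linear models. \textit{Proceedings of the 24th International Conference on Machine Learning}, 33--40, 2007.

\bibitem{BI} G. Bareilles, F. Iutzeler. On the interplay between acceleration and identification for the proximal gradient algorithm. \textit{Comput. Optim. Appl.}, 77:351--378, 2020. arXiv:1909.08944.

\bibitem{B17} A. Beck. \textit{First-Order Methods in Optimization.} SIAM, 2017.

\bibitem{BT} A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \textit{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{DT} Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \textit{Math. Program.}, 145:451--482, 2014.

\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. \textit{Math. Program.}, 2025.

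\bibitem{H26} M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

\bibitem{LRP} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \textit{SIAM J. Optim.}, 26:57--95, 2016.

\bibitem{OC} B. O'Donoghue, E. Cand\`es. Adaptive restart for accelerated gradient schemes. \textit{Found. Comput. Math.}, 15:715--732, 2015.

\bibitem{SCF} A. Scagliotti, P. Colli Franzone. A subgradient method with constant step-size for $\ell_1$-composite optimization. arXiv:2302.12105, 2023.

\bibitem{St} E.M. Stein. \textit{Singular Integrals and Differentiability Properties of Functions.} Princeton University Press, 1970.

\bibitem{THG} A.B. Taylor, J.M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \textit{Math. Program.}, 161:307--345, 2017.

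\bibitem{ZF} G. Zames, P.L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \textit{SIAM J. Control}, 6:89--108, 1968.

\end{thebibliography}
\end{document}
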